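\documentclass[a4paper,11pt,headings=small,abstract]{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,booktabs,bm}
\usepackage[colorlinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{theorem*}{Theorem}
\numberwithin{equation}{section}
\DeclareMathOperator{\PP}{\mathbb P}
\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\rr}{\mathbb R}
\newcommand{\M}{\mathscr M}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\bm 1}
\newcommand{\D}{\mathsf D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large Filtering under unknown noise via score-based diffusions: exact limits in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

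\begin{document}
\maketitle

\begin{abstract}
Diffusion models are trained on one artificial noise and then used to remove others. We determine what this costs. The signal lies on a set of metric entropy $H$ in $\rr^d$, the model is only known to have excess loss $\eta=\e^{-L}$, and $\log d\ll L\ll H\ll d$. For a general noise law with unknown, signal-dependent orientation, we show that filtering is asymptotically equivalent to testing: the minimax probability of a squared error above $2Ht$ is the power of the best level-$\eta$ test of isotropy, applied to the noise after white noise of variance $t$ has been added. The lower bound holds for every forward process with densities and every algorithm that evaluates the model $\e^{o(L)}$ times. It is attained by the killed Brownian motion model. For Gaussian noise whose covariance has traceless part $\Sigma_0$, the optimal squared error is $(1+o(1))H\|\Sigma_0\|_F/\sqrt L$. Already for condition number $3$, this exceeds the error of the metric projection by a factor of order $\sqrt{d/L}$. For pixelwise independent noise, in contrast, we give an algorithm whose error does not grow with $d$, together with a matching lower bound.
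\end{abstract}

\section{Introduction}
Let $X$ be a signal with law $\alpha$ on a low-dimensional set $\M\subset\rr^d$, and let $Y$ be a noisy version of it. If the noise mechanism is unknown, the metric projection $\pi_\M(Y)$ is an attractive filter. For any sub-Gaussian noise with variance of order $\lambda$ per direction, its squared error is $O(H\lambda)$, where $H$ is the metric entropy of $\M$, whereas the raw observation has squared error of order $d\lambda$.

Christensen, Kallsen, Strauch and Trottner \cite{CKST} propose to compute this projection with a diffusion model trained on auxiliary Laplace noise. They prove that the exact backward process ends near $\pi_\M(y)$ from any starting point $y$ if $d$ is large. They extend this to an estimated drift under the assumption that the estimate is accurate along paths started in $y$. Score matching, however, only controls an average under the auxiliary noise, and in high dimensions two different noise laws are typically almost singular. This leaves open the question on which the approach depends: \emph{which noises can a trained model remove, how well, and does the choice of the auxiliary noise matter?}

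\smallskip
\noindent\textbf{Contribution of this paper}\quad
We answer this question in a minimax framework. A \emph{denoising scheme} consists of a Markov kernel $q(x,z)\,dz$ from $\rr^d$ to an arbitrary $\sigma$-finite measure space and of a vector-valued regression target $S(x,z)$ with $|S|\le1$. Training draws $X\sim\alpha$ and $Z\sim q(X,\cdot)$ and aims at
\[f_\alpha(z):=\E\bigl(S(X,Z)\mid Z=z\bigr).\]
Since $Z$ may contain a time index, this covers Gaussian diffusion models, flow matching, and anisotropic, heavy-tailed or discrete forward processes, with clipped and rescaled targets. The model of \cite{CKST} will be called the \emph{Laplace scheme}. It has a scale parameter $\sigma$ and is recalled in Section~\ref{s:killed}.

An \emph{instance} is a pair $(\alpha,\widehat f)$ with the following two properties. The support $\M$ of $\alpha$ is polar for Brownian motion and is covered by at most $\e^H$ balls of radius $\delta$. The measurable function $\widehat f$ has excess loss
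\begin{equation}\label{e:loss}
\E\bigl|\widehat f(Z)-f_\alpha(Z)\bigr|^2\le\eta=\e^{-L}.
\end{equation}
A \emph{filter} is a randomised algorithm that receives $Y$ and $N$ independent samples from $\alpha$, evaluates $\widehat f$ at $N$ adaptively chosen points, and returns some $\widehat X\in\rr^d$. Finally, $r$ denotes the typical length of the noise $Y-X$, and $\lambda:=r^2/d$. All parameters depend on $d$ and are known to the filter. We write $a\ll b$ if $a/b\to0$ as $d\to\infty$.

\begin{assumption}\label{a:regime}
$\log d\ll L\ll H\ll d$. Moreover, $N\ge d^2$, $d\delta\le r\le\sigma$ and $\log(N\sigma/\delta)\ll L$.
\end{assumption}

This assumption is in force throughout. It says that the intrinsic dimension is small and that the loss is smaller than any power of $d$, though not exponentially small in $H$. It allows all polynomial budgets $N$. With $G$ denoting a standard Gaussian vector, our main result, Theorem~\ref{t:main}, reads informally as follows.

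\begin{theorem*}
Let the noise be a copy of a random vector $\xi$, rotated in an unknown way that may depend on $X$, and let $\lambda\ll t\ll r^2/H$. Over all schemes and all filters, the minimax probability of
\[|\widehat X-X|^2>2Ht\]
is asymptotically the power of the best level-$\eta$ test of the hypothesis that $\xi+\sqrt t\,G$ has a uniformly distributed direction. The Laplace scheme attains this value.
\end{theorem*}

The range of $t$ corresponds to all errors between the white noise rate $H\lambda$ and the trivial error $r^2$. In this range, one can do no better than to add white noise until the total passes for isotropic. Neither adaptive use of the model nor another forward process improves even the constant.

The table lists the resulting squared errors for three kinds of noise when $d\gg H^2/L$.
\begin{center}\small
\begin{tabular}{llll}
\toprule
noise, given $X$ & projection & trained Laplace scheme & \\
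\midrule
white Gaussian & $O(H\lambda)$ & $O(H\lambda)$ & Thm.~\ref{t:white}\\
bounded, independent pixels & $O(H\lambda)$ & $\Theta(H\lambda\cdot H/L)$ & Thm.~\ref{t:pixel}\\
Gaussian, eigenvalues $(1\pm\frac12)\lambda$ & $O(H\lambda)$ & $(\frac12+o(1))H\lambda\sqrt{d/L}$ & Cor.~\ref{c:gauss}\\
\bottomrule
\end{tabular}
\end{center}
The last row holds for the best possible scheme as well. It exhibits a curse of the \emph{ambient} dimension that is invisible in any analysis of the exact score. The middle row shows that this curse disappears if the noise is independent in a known basis, even if the pixel laws are unknown and depend on the signal. It rests on a new algorithm, which encodes the residual in the signs of a Gaussian vector.

\begin{remark}[Scope]
The lower bounds are worst-case statements over all $\widehat f$ that satisfy \eqref{e:loss}. They describe what a small training loss can guarantee, and a particular architecture may do better. They also use that the noise law may depend on the signal, as it may in \cite{CKST}. We do not determine the minimax error for noise that is independent of $X$.
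\end{remark}

\noindent\textbf{Related work}\quad
The killed diffusion model is due to \cite{CKST,CKST2}. Blind denoisers for white noise of unknown level are analysed in \cite{KPCS,Shen}, and shifts of the data law in \cite{LCZY}. Denoising under an unknown noise law is studied in \cite{FMZ,Liang} in other settings. Adding Gaussian noise before denoising is the idea behind \cite{Meng,Nie} and behind randomised smoothing \cite{Cohen,Salman}. To our knowledge, neither its optimality nor the dependence of the minimax error on the noise law was known.

Posterior sampling with diffusion priors can be cryptographically hard \cite{GJPPX}. Query lower bounds for sampling with Gaussian scores are proved in \cite{XP,CCCLWZ}, using random codebooks and a cut-off on likelihood ratios. Our Lemma~\ref{l:hide} is a version of this device, combined with soft covering \cite{HV}. Those results concern the generation of some point of $\M$, for which polynomially many queries suffice. Here a particular point has to be hidden from a filter that already holds a noisy copy of it, and the forward process is arbitrary. The new tool for this is Lemma~\ref{l:linear}, which is built on the F\"ollmer drift \cite{Follmer,Lehec}; see \cite{EL} for a related pathwise use of that drift.

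Lemma~\ref{l:energy} is a tail version, for the killed process, of the classical relation between information and filtering error \cite{Duncan,Eldan}, and our averaging over noise levels resembles the progressive rules of \cite{YB}. Randomisations that turn a known noise law into a Gaussian one appear in \cite{BBH,LBP}.

\smallskip
\noindent\textbf{Structure of the paper}\quad
Section~\ref{s:killed} constructs a denoiser for white noise from the learned drift. Section~\ref{s:high} contains the main theorem, its proof and the application to pixelwise noise. Auxiliary results are collected in the appendix. Throughout, $c,C>0$ are absolute constants, $\gamma$ is the law of $G$, and $\Phi$ is the standard normal distribution function. An event is called \emph{negligible} if its probability is at most $\eta^{1-o(1)}$, uniformly over all instances. Fixed powers of $d$ and $\sigma/\delta$ do not affect this notion.

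\section{Denoising with the killed diffusion model}\label{s:killed}
Let $W$ be a Brownian motion and $\tau$ an exponential time with mean $\sigma^2$, independent of each other and of $X$. Denote the density of $W_\tau$ by $g$, and set $h:=g*\alpha$ and $b:=\nabla\log h$. Outside $\M$ we have $\frac12\Delta h=h/\sigma^2$. By \cite[Corollary 2.3]{CKST}, the reversed path $Y_s:=X+W_{\tau-s}$ solves
\begin{equation}\label{e:back}
dY_s=b(Y_s)\,ds+dB_s,\qquad s<\tau,
\end{equation}
for a Brownian motion $B$, and $\tau$ is its hitting time of $\M$.

With $\nu=(d-2)/2$, the density $g(v)$ is proportional to $|v|^{-\nu}K_\nu(\sqrt2|v|/\sigma)$. The relations $(z^{-\nu}K_\nu)'=-z^{-\nu}K_{\nu+1}$, $K_{\nu+1}=K_{\nu-1}+\frac{2\nu}zK_\nu$ and $K_{\nu-1}\le K_\nu$ give
\begin{equation}\label{e:bessel}
\Bigl|\nabla\log g(v)+(d-2)\frac v{|v|^2}\Bigr|\le\min\Bigl\{\frac{\sqrt2}\sigma,\ \frac{2|v|}{(d-4)\sigma^2}\Bigr\}.
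\end{equation}
The \emph{Laplace scheme} is given by
\[q(x,z)=g(z-x),\qquad S(x,z)=\frac\delta d\,\nabla\log g(z-x)\,\one_{\{|z-x|\ge\delta\}},\]
where $|S|\le1$ by \eqref{e:bessel}. Outside the closed $\delta$-neighbourhood $\M_\delta$ of $\M$ we have $f_\alpha=(\delta/d)b$. Hence $\widehat b:=(d/\delta)\widehat f$ is the learned drift.

Put $\kappa:=(H/d)^{1/8}\to0$ and $K:=\lceil\kappa^{-3}\rceil\le d$. For $t>0$ and $z\in\rr^d$, draw a fresh Brownian motion $W$ and independent uniform variables $U_1,\dots,U_K$ on $[1/L,1]$, and define
\begin{equation}\label{e:D}
\D_t(z):=\frac1K\sum_{k=1}^K\Bigl(z_k+(d-2)\frac{\widehat b(z_k)}{|\widehat b(z_k)|^2}\Bigr),\qquad z_k:=z+W_{t/U_k-t},
\end{equation}
with $0/0:=0$. Each summand is the location of the point charge that would produce the drift $\widehat b(z_k)$.

\begin{theorem}[White noise]\label{t:white}
Let $\delta^2\le t\le\sigma^2/L$. For every instance of the Laplace scheme, there is a measurable set $\mathscr F\subset\rr^d\times\rr^d$ with the following properties.
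\begin{enumerate}
\item[(a)] The event $\{(X,\sqrt s\,G)\in\mathscr F\}$ is negligible, uniformly in $s\in[t/2,2t]$.
\item[(b)] If $(x,n)\notin\mathscr F$ and $|n|^2=(1+o(1))td$, then
\[|\D_t(x+n)-x|^2\le(2+o(1))Ht\]
with probability at least $1-4\kappa$. This is uniform in the instance and in $(x,n)$, once the null sequence in the condition on $|n|$ is fixed.
\end{enumerate}
\end{theorem}

The proof relies on a pathwise bound for
\[\Gamma(x,z):=\widehat b(z)-(d-2)\frac{x-z}{|x-z|^2}.\]

\begin{lemma}[Energy bound]\label{l:energy}
For $\delta^2\le t\le\sigma^2/L$, there is a number $A=(2+o(1))H$ such that
\[\int_{t/2}^{2Lt}|\Gamma(X,X+W_s)|^2\,ds\le A\]
outside a negligible event.
\end{lemma}

\begin{proof}
Partition $\M$ into at most $\e^H$ cells of diameter at most $2\delta$ and discard those of mass zero. Let $p_j$ be the mass of cell $j$ and $J$ the index of the cell of $X$. Define $h_j,b_j$ like $h,b$, with $\alpha$ conditioned on cell $j$. We bound the three terms in
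\[\Gamma(X,z)=(\widehat b-b)(z)+(b-b_J)(z)+\Bigl(b_J(z)-(d-2)\frac{X-z}{|X-z|^2}\Bigr).\]

\textit{Step 1:} Outside a negligible event,
\begin{equation}\label{e:away}
\operatorname{dist}(X+W_s,\M)\ge\sqrt{sd}/20>\delta,\qquad|W_s|\le3\sqrt{sd}\qquad\text{for all }s\in[t/2,2Lt].
\end{equation}
Indeed, take a grid of mesh $t/d$. At a grid point, $X+W_s$ is within $\sqrt{sd}/10$ of one of the $\e^H$ centres with probability at most $\e^{H-d}$, by Lemma~\ref{l:gauss}(b). The probability that $|W_s|>2\sqrt{sd}$, or that $W$ moves by more than $2\sqrt t$ before the next grid point, is at most $C\e^{-cd}$. Since $\delta\le\sqrt t$, a union bound gives \eqref{e:away}.

\textit{Step 2:} By \eqref{e:loss} and the law of $\tau$,
\[\E\int_0^{2\sigma^2}|\widehat b-b|^2(X+W_s)\one_{\{X+W_s\notin\M_\delta\}}\,ds\le\e^2\sigma^2(d/\delta)^2\eta.\]
As $2Lt\le2\sigma^2$, the squared first term has integral at most $1$ outside a negligible event.

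\textit{Step 3:} The vector $b_J(z)$ is an average of $\nabla\log g(z-x')$ over points $x'\in\M$ with $|x'-X|\le2\delta$. We use \eqref{e:bessel}, \eqref{e:away} and the inversion identity
\begin{equation}\label{e:inv}
\Bigl|\frac v{|v|^2}-\frac w{|w|^2}\Bigr|=\frac{|v-w|}{|v||w|}.
\end{equation}
They bound the third term at $z=X+W_s$ by $C\delta/s+C\sigma^{-2}\sqrt{s/d}$. The integral of its square is at most $C$.

\textit{Step 4:} Condition on $J=j$. Then \eqref{e:back} holds with drift $b_j$, and the path avoids $\M$ before $\tau$ by polarity. The functions $h$ and $h_j$ solve the same linear equation outside $\M$, so It\^o's formula gives
\[\log\frac h{h_j}(Y_s)-\log\frac h{h_j}(Y_0)=\Lambda_s-\tfrac12\langle\Lambda\rangle_s,\qquad\Lambda_s:=\int_0^s\ip{(b-b_j)(Y_v)}{dB_v}.\]
Since $h\ge p_jh_j$, the left-hand side is at least $\log\pi_j$, where $\pi_j:=p_jh_j(Y_0)/h(Y_0)$ is the posterior probability of cell $j$. Unconditionally,
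\[\PP(\pi_J<\e^{-H-L})=\sum_j\E\bigl(\pi_j\one_{\{\pi_j<\e^{-H-L}\}}\bigr)\le\eta.\]
Let $p:=\sqrt{L/H}$. By Lemma~\ref{l:gauss}(d), with probability at least $1-2\eta$,
\[\tfrac12\langle\Lambda\rangle_s-H-L\le\Lambda_s\le\tfrac p2\langle\Lambda\rangle_s+L/p\qquad\text{for all }s<\tau.\]
On this event,
\[\int_0^\tau|b-b_J|^2(X+W_s)\,ds\le\frac{2(H+L+L/p)}{1-p}=(2+o(1))H.\]
The event $\{\tau\ge2\sigma^2\}$ is independent of $(X,W)$ and has probability $\e^{-2}$. So the same bound holds for the integral over $[0,2\sigma^2]$ with probability at least $1-2\e^2\eta$. The triangle inequality in $L^2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:white}]
Let $\mathscr F$ be the set of all $(x,n)$ with
\[\PP\Bigl(\int_0^{Lt}|\Gamma(x,x+n+W_v)|^2\,dv>A\Bigr)>\kappa.\]
Part (a) follows from Lemma~\ref{l:energy}, the Markov property at time $s$ and Markov's inequality.

For (b), set $s_k:=t/U_k$ and $E_k:=s_k|\Gamma(x,z_k)|$. With probability at least $1-\kappa$, the integral above is at most $A$. Given such a path, the $E_k$ are i.i.d. Since $s_k$ has density $ts^{-2}/(1-1/L)$ on $[t,Lt]$, their second moment is at most $tA/(1-1/L)=(2+o(1))Ht$. By the inequalities of Chebyshev and Markov,
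\[\frac1K\sum_kE_k\le(1+\kappa)\sqrt{(2+o(1))Ht}\qquad\text{and}\qquad\max_kE_k\le\kappa\sqrt{td}\]
fail with probabilities at most $1/(K\kappa^2)\le\kappa$ and $3K\kappa^6\le\kappa$, respectively. By Gaussian concentration, we also have $|z_k-x|^2=(1+o(1))s_kd$ for all $k$ with probability at least $1-\kappa$.

On these events, $|\Gamma(x,z_k)|\le\kappa\sqrt{d/s_k}$ and hence $|\widehat b(z_k)|=(1+o(1))\sqrt{d/s_k}$. By \eqref{e:inv}, the distance between $x$ and the $k$th summand of \eqref{e:D} equals
\[\frac{|\Gamma(x,z_k)|\,|x-z_k|}{|\widehat b(z_k)|}=(1+o(1))E_k.\qedhere\]
\end{proof}

\section{Limits in high dimensions}\label{s:high}
\subsection{Filtering as a testing problem}
Let $\xi$ be a random vector with law $\mu$, independent of $X$. We consider all observations of the form
\begin{equation}\label{e:model}
Y=X+O_X\xi,
\end{equation}
where $x\mapsto O_x$ is an unknown measurable map into the orthogonal group. Our only condition on $\mu$ concerns the length of $\xi$.

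\begin{assumption}\label{a:noise}
$\PP(r/2\le|\xi|\le2r)\to1$, and on $[r/2,2r]$ the law of $|\xi|$ has a density bounded by $d/r$.
\end{assumption}

The density bound prevents the exact value of $|Y-X|$ from identifying the signal. For a filter $\widehat X$, let $\mathscr R(\widehat X,v)$ be the supremum of $\PP(|\widehat X-X|^2>v)$ over all instances and all maps $O$ in \eqref{e:model}. A test that depends only on the direction of a vector is a Borel cone $B$, and its level under any isotropic law is $\gamma(B)$. The optimal power at level $p$ is therefore
\[\Pi(t,p):=\sup\bigl\{\PP(\xi+\sqrt t\,G\in B):B\text{ a Borel cone},\ \gamma(B)\le p\bigr\}.\]

\begin{theorem}[Minimax risk under unknown noise]\label{t:main}
Let Assumption~\ref{a:noise} hold, let $\lambda\ll t\ll r^2/H$, and fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] In the Laplace scheme, the filter $\widehat X=\D_t(Y+\sqrt t\,G)$ satisfies
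\[\mathscr R\bigl(\widehat X,(2+\eps)Ht\bigr)\le\Pi(t,\eta^{1-\eps})+o(1).\]
\item[(ii)] In every denoising scheme, every filter satisfies
\[\mathscr R\bigl(\widehat X,(2-\eps)Ht\bigr)\ge\Pi(t,\eta^{1+\eps})-o(1).\]
\end{enumerate}
\end{theorem}

The filter in (i) uses no samples, no knowledge of $\mu$ and at most $d$ non-adaptive evaluations. In (ii), both the scheme and the filter may be tailored to $\mu$.

\begin{corollary}[Coloured Gaussian noise]\label{c:gauss}
Let $\mu=\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma=r^2$. Set
\[v^*:=\frac{H\,\|\Sigma-\lambda I\|_F}{\sqrt L}\]
and suppose that $H\|\Sigma\|_{\mathrm{op}}\ll v^*\ll r^2$. For every $\eps\in(0,1)$, some filter in the Laplace scheme has $\mathscr R(\widehat X,(1+\eps)v^*)\to0$, while every filter in every scheme has $\mathscr R(\widehat X,(1-\eps)v^*)\to1$.
\end{corollary}

\begin{remark}[Comparison with the projection]
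Suppose that, given $X$, the noise $n=Y-X$ is sub-Gaussian with variance proxy $s^2$ in every direction. On $\{|n|\le2r\}$, a union bound over the $\e^H$ centres shows that any nearest point $\pi\in\M$ of $Y$ satisfies
\[|\pi-X|^2\le2\ip n{\pi-X}\le4s\sqrt H\,(|\pi-X|+\delta)+4r\delta,\]
except with probability $\e^{-H}$. Thus $|\pi-X|^2=O(Hs^2+\lambda)$.

If half of the eigenvalues of $\Sigma$ equal $\lambda/2$ and the others $3\lambda/2$, then $v^*=\frac12H\lambda\sqrt{d/L}$, and the corollary applies for $d\gg H^2/L$. So the loss bound \eqref{e:loss} does not ensure that any $N$-step discretisation of the backward diffusion finds the projection. This is consistent with \cite[Theorem 3.5]{CKST}, where $d$ is fixed and the drift error along paths from the given observation tends to zero.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t:main}(i)]
Let $n:=O_X\xi+\sqrt t\,G$. Since $r^2\ll td$, we have $|n|^2=(1+o(1))td$ with probability tending to one. By Theorem~\ref{t:white}(b), it suffices to bound the probability that $(X,n)\in\mathscr F$, $|\xi|\le2r$ and $|n|\in\mathcal I:=[0.9\sqrt{td},1.1\sqrt{td}]$.

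Let $B_x$ be the cone generated by those unit vectors $w$ for which $\{\rho\in\mathcal I:(x,\rho w)\in\mathscr F\}$ has Lebesgue measure at least $\sqrt t/d$. If $s$ is uniform on $[t/2,2t]$, the length of $\sqrt s\,G$ is independent of its direction and has density at least $c/\sqrt{td}$ on $\mathcal I$. Theorem~\ref{t:white}(a) therefore gives $\E\gamma(B_X)\le Cd^{3/2}\eta^{1-o(1)}$. Hence $\gamma(B_X)\le\eta^{1-\eps}$ with probability tending to one. Rotations preserve cones and $\gamma$, so
\[\PP(n\in B_X)\le\Pi(t,\eta^{1-\eps})+o(1).\]

Given $X$, $\xi$ and the direction $w$ of $n$, the density of $|n|$ is proportional to
\[\rho^{d-1}\exp\bigl(-\rho^2/(2t)+\rho\ip w{O_X\xi}/t\bigr).\]
For $|\xi|\le2r$, its logarithmic derivative is bounded by $C\sqrt{d/t}$ on $[0.9\sqrt{td},1.2\sqrt{td}]$. The density thus changes by a bounded factor over intervals of length $\sqrt{t/d}$, and so it is at most $C\sqrt{d/t}$ on $\mathcal I$. Consequently, the case $n\notin B_X$ contributes at most $C/\sqrt d$.
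\end{proof}

\begin{proof}[Proof of Corollary \ref{c:gauss}]
Assumption~\ref{a:noise} holds: the variance of $|\xi|^2$ is at most $2\|\Sigma\|_{\mathrm{op}}r^2\ll r^4$, and $\log|\xi|$ is the sum of $\log|G|$, whose density is at most $C\sqrt d$, and an independent variable. Let $t=a\,v^*/(2H)$ for fixed $a>0$, so that $\lambda\ll t\ll r^2/H$. By Theorem~\ref{t:main}, it suffices to show for fixed $p>0$ that $\Pi(t,\eta^p)$ tends to $0$ if $p>a^{-2}$ and to $1$ if $p<a^{-2}$.

Up to scaling, $\xi+\sqrt t\,G$ has the law of $n=(I+E)^{1/2}G$, where $E:=(\Sigma-\lambda I)/(t+\lambda)$. We have $\operatorname{tr}E=0$, $\|E\|_{\mathrm{op}}\to0$ and $\|E\|_F^2=(4a^{-2}+o(1))L$. The log-likelihood ratio against $\gamma$, evaluated at $n$, is
\[\tfrac12\bigl(G^\top EG-\log\det(I+E)\bigr).\]
It has mean $(a^{-2}+o(1))L$ and variance $O(L)$. Hence $\PP(n\in B)\le\e^{(a^{-2}+o(1))L}\gamma(B)+o(1)$ uniformly in $B$, which proves the first claim.

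For the second, fix a small $\eps'>0$ and let $B:=\{v:v^\top Ev\ge(1-\eps')\|E\|_F^2|v|^2/d\}$. The variable $n^\top En$ has mean $\|E\|_F^2$ and variance $O(L)$, and $|n|^2/d\to1$ in probability. So $\PP(n\in B)\to1$. On the other hand, the length and the direction of $G$ are independent, and $\E\exp(G^\top EG/2)=\det(I-E)^{-1/2}$. For large $d$, this gives
\[\gamma(B)\le2\PP\bigl(G^\top EG\ge(1-\eps')^2\|E\|_F^2\bigr)\le2\exp\Bigl(-\bigl(2(1-\eps')^2-1-o(1)\bigr)\frac{\|E\|_F^2}4\Bigr),\]
which is at most $\eta^p$ if $\eps'$ is small enough.
\end{proof}

\subsection{The lower bound for arbitrary forward processes}
We take $\M$ to be a random Gaussian codebook. An accurate $\widehat f(z)$ needs to depend on a codeword only if that codeword lies in a set $V_z$ of probability about $\e^{-H}$. For a general scheme, nothing is known about the shape of $V_z$. The next lemma shows that the shape is irrelevant. Whenever the filter catches $X$ in a small set, a direction computed from that set and from the codeword alone is correlated with the noise. This direction can then be submitted to a test of isotropy, and $\widehat f$ withholds the codeword if the test rejects.

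\begin{lemma}[Linearisation of small sets]\label{l:linear}
Let $W$ be a Brownian motion on $[0,1]$, independent of $G$, and let $V\subset\rr^d$ be a Borel set with $\gamma(V)\le\frac12\e^{-H'}$. There is a unit vector $w(V,W)$, depending only on $V$, $H'$ and the path $W$, such that
\[\PP\Bigl(W_1\in V,\ a\ip{w(V,W)}G<\sqrt2\bigl(\sqrt{H'}-2\sqrt u\bigr)\ \Big|\ aW_1+G=y\Bigr)\le\e^{-u}\]
for all $a\in(0,1]$, $u\in(0,H'/4)$ and $y\in\rr^d$.
\end{lemma}

\begin{proof}
Let $F(s,x):=\PP(x+W_{1-s}\in V)+\frac12\e^{-H'}$, and set
\[\theta_s:=\nabla\log F(s,W_s),\qquad\Theta_s:=\int_0^s\theta_v\,dv,\qquad Q:=\int_0^1|\theta_s|^2\,ds.\]
The martingale $F(s,W_s)$ is bounded and bounded away from zero, so $Q<\infty$. Moreover, $|\Theta_s|\le\sqrt Q$. Let $w(V,W)$ be the direction of $\Theta_1$, or a fixed unit vector if $\Theta_1=0$. On $\{W_1\in V\}$, It\^o's formula gives
\begin{equation}\label{e:follmer}
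H'\le\log\frac{F(1,W_1)}{F(0,0)}=\int_0^1\ip{\theta_s}{dW_s}-\frac Q2.
\end{equation}

The conditional law of $W$ given $aW_1+G=y$ is equivalent to Wiener measure, so \eqref{e:follmer} remains valid. Under this law,
\[dW_s=aG_s\,ds+dB_s,\qquad G_s:=\frac{y-aW_s}{1+a^2(1-s)},\]
for a Brownian motion $B$. Note that $G_1=G$ and $dG_s=-c_s\,dB_s$, where $c_s:=a/(1+a^2(1-s))\le1$. Integration by parts yields
\[\int_0^1\ip{\theta_s}{dW_s}=a\ip{\Theta_1}G+\Lambda_1,\qquad\Lambda_s:=\int_0^s\ip{\theta_v+ac_v\Theta_v}{dB_v},\]
and $\langle\Lambda\rangle_1\le4Q$. Let $p:=\sqrt{u/(4H')}<1/4$. By Lemma~\ref{l:gauss}(d), $\Lambda_1\le2pQ+u/p$ with probability at least $1-\e^{-u}$. On this event and on $\{W_1\in V\}$, \eqref{e:follmer} and $u/p=4pH'$ give
\[a\ip{\Theta_1}G\ge(1-4p)\Bigl(H'+\frac Q2\Bigr)\ge(1-4p)\sqrt{2H'}\,|\Theta_1|.\]
The middle term is positive, so $\Theta_1\ne0$. Dividing by $|\Theta_1|$ proves the claim.
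\end{proof}

The second lemma turns a test with some power into one that almost never misses a correlated direction.

\begin{lemma}[Amplification of a test]\label{l:test}
Fix $\eps\in(0,1)$, let $\log(2d)\le u\ll L$, and let $B$ be a cone with $0<\gamma(B)\le\eta^{1+\eps}$. For large $d$, there is a subset $B^*$ of the unit sphere, of uniform measure at most $\eta^{1+\eps/2}$, with the following property. Let $\xi\neq0$ be a fixed vector with $\PP(\xi+\sqrt t\,G\in B)\ge1/d$, and let $w$ be uniform on the unit vectors with a prescribed value
\begin{equation}\label{e:corr}
\ip w\xi\ge\frac{|\xi|^2}{\sqrt{(1-\eps)td}}.
\end{equation}
Then $\PP(w\notin B^*)\le C\e^{-u}$.
\end{lemma}

\begin{proof}
The function $\Psi(v):=\Phi^{-1}(\PP(v+G\in B))$ is $1$-Lipschitz by Lemma~\ref{l:gauss}(c). With a large constant $C_1$, let
\[B^*:=\bigl\{w:\Psi(kw)\ge-C_1\sqrt{u/\eps}\text{ for some }k\in\{0,\dots,d\}\bigr\}.\]
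If $w$ is uniform on the sphere, then $kw+G$ is isotropic, so $\E\Phi(\Psi(kw))=\gamma(B)$. By Markov's inequality, $B^*$ has measure at most $(d+1)\gamma(B)/\Phi(-C_1\sqrt{u/\eps})\le\eta^{1+\eps-o(1)}$.

Now let $w$ be as in the statement, and set $\rho:=|\xi|^2/\ip w\xi\le\sqrt{(1-\eps)td}$. Then $\rho w=\xi+\sqrt{t'd}\,w'$, where $w'$ is uniform on the unit sphere of $\xi^\perp$ and $0\le t'\le(1-\eps)t$. The random variable
\[T:=\Psi\Bigl(\frac{\xi+\sqrt{t'}\,G}{\sqrt{t-t'}}\Bigr)\]
is an $\eps^{-1/2}$-Lipschitz function of $G$. Since $B$ is a cone, $\E\Phi(T)=\PP(\xi+\sqrt t\,G\in B)\ge1/d$. Hence $T\ge-\sqrt{2\log(2d)}$ with probability at least $1/(2d)$. Applying Lemma~\ref{l:gauss}(a) on both sides of the median, we get $T\ge-C\sqrt{u/\eps}$ with probability at least $1-\e^{-u}$.

Realise $w'$ as the direction of the projection of $G$ onto $\xi^\perp$. Then $|G-\sqrt d\,w'|\le C\sqrt u$ with probability at least $1-C\e^{-u}$. On both events, $\Psi(\rho w/\sqrt{t-t'})\ge-C\sqrt{u/\eps}$. Rounding $\rho/\sqrt{t-t'}\le\sqrt{d/\eps}$ down to an integer changes this value by at most $1$, so $w\in B^*$.
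\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(ii)]
Since $\Pi$ increases with the level, it suffices to prove the bound for $\eps<1/5$ with $2-5\eps$ in place of $2-\eps$. Choose a cone $B$ with $0<\gamma(B)\le\eta^{1+\eps}$ and power at least $\Pi(t,\eta^{1+\eps})-1/d$. The set
\[\mathscr G:=\bigl\{v:r/2\le|v|\le2r,\ \PP(v+\sqrt t\,G\in B)\ge1/d\bigr\}\]
satisfies $\mu(\mathscr G)\ge\Pi(t,\eta^{1+\eps})-o(1)$. Let $u:=\sqrt{L\log N}$, so that $\log N\ll u\ll L$, and take $B^*$ from Lemma~\ref{l:test}.

\textit{Step 1: The instance.} Let $R^2:=(2-3\eps)Ht\ll r^2$. A codeword is $X:=RW_1/\sqrt d$. Its label is $(W,O)$, where $W$ is a Brownian motion and $O$ an independent Haar distributed orthogonal matrix. The observation is $Y=X+n$ with $n:=O\xi$.

We apply Lemma~\ref{l:hide} with $\beta:=\eta^{1+\eps/2}$. The sets $V_z$ of that lemma satisfy $\PP(X\in V_z)\le\frac12\e^{-H'}$ for some $H'=(1-o(1))H$. Let $w_z:=w(\sqrt dV_z/R,W)$, which is jointly measurable in $(z,W)$ by construction. Declare the codeword \emph{exposed} at $z$ if
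\[X\in V_z\qquad\text{and}\qquad O^{-1}w_z\notin B^*.\]
In training, $O$ is independent of $(W,Z)$. So $O^{-1}w_Z$ is uniform on the sphere, and \eqref{e:hide} holds. Let $z_1,\dots,z_N$ and $\widetilde X$ be the functions of $(Y,\omega)$ provided by the lemma.

\textit{Step 2: Comparison with Gaussian noise.} The vector $n$ is isotropic and independent of $(W,\omega)$. Let $\rho_j:=(1+1/d)^jr/2$ for $0\le j\le2d$. The density of $|G|$ is bounded below by a constant on $[\sqrt d,\sqrt d+1]$. By Assumption~\ref{a:noise}, on the shell $\{\rho_j\le|n|<\rho_{j+1},\,|n|\le2r\}$ the density of $n$ is therefore at most $C\sqrt d$ times that of $\rho_jG/\sqrt d$.

For events that depend only on $(W,n,\omega)$ and imply $r/2\le|n|\le2r$, we may thus assume that $n=\rho_jG/\sqrt d$ and that $n$ lies in shell $j$, at the total cost of a factor $Cd^{3/2}$. Then $\sqrt d\,Y/\rho_j=aW_1+G$ with $a:=R/\rho_j\to0$.

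\textit{Step 3: The signal is not exposed.} Fix $k$. Given $(Y,\omega)$, the set $V_{z_k}$ is fixed. By Step~2 and Lemma~\ref{l:linear}, outside an event of probability $Cd^{3/2}\e^{-u}$, the conditions $\xi\in\mathscr G$ and $X\in V_{z_k}$ imply
\begin{equation}\label{e:align}
\ip{w_{z_k}}n\ge(1-o(1))\frac{|n|^2\sqrt{2H}}{R\sqrt d}\ge\frac{|n|^2}{\sqrt{(1-\eps)td}}.
\end{equation}
Now return to the original law and condition on $(W,\xi,n,\omega)$. This determines $w_{z_k}$, while $O$ is uniform among the orthogonal maps with $O\xi=n$. Hence $O^{-1}w_{z_k}$ is uniform on the unit vectors whose inner product with $\xi$ equals $\ip{w_{z_k}}n$. If $\xi\in\mathscr G$ and \eqref{e:align} holds, Lemma~\ref{l:test} shows that it lies in $B^*$, except with probability $C\e^{-u}$. Summing over $k$ gives
\[\PP(\xi\in\mathscr G,\ X\text{ is exposed at some }z_k)\le CNd^{3/2}\e^{-u}\to0.\]

\textit{Step 4: Conclusion.} In the Gaussian model of Step~2, the law of $X$ given $(Y,\omega)$ is Gaussian with covariance $R^2I/((1+a^2)d)$. By Lemma~\ref{l:gauss}(b),
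\[\PP\bigl(\xi\in\mathscr G,\ |\widetilde X-X|^2\le(1-\eps)R^2\bigr)\le Cd^{3/2}\e^{-c\eps^2d}\to0.\]
Moreover, $(1-\eps)R^2\ge(2-5\eps)Ht$, $\beta\ll\eta$ and $N\ll\e^H$. Lemma~\ref{l:hide} thus yields an instance with
\[\PP\bigl(|\widehat X-X|^2>(2-5\eps)Ht\bigr)\ge\mu(\mathscr G)-o(1).\]
The codewords are almost surely distinct, so their labels define a map $x\mapsto O_x$ as in \eqref{e:model}.
\end{proof}

\subsection{Application to pixelwise noise}\label{s:pixel}
In imaging, the noise often has an unknown law that varies with the pixel and with the image, but is independent across pixels. More generally, we call the noise $\xi:=Y-X$ \emph{pixelwise} if
\begin{equation}\label{e:pixel}
|\xi_i|\le a:=\sqrt\lambda,\qquad\E(\xi_i\mid X,\xi_1,\dots,\xi_{i-1})=0,\qquad i=1,\dots,d.
\end{equation}
This class is not invariant under rotations, which a filter can exploit.

\begin{theorem}[Pixelwise noise]\label{t:pixel}
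In the Laplace scheme, there is a filter such that
\[|\widehat X-X|^2\le C\lambda\min\{d,H^2/L\}\]
with probability $1-o(1)$, uniformly over all instances and all pixelwise noises. Conversely, there is a pixelwise noise with conditionally independent coordinates under which every filter, on some instance, satisfies
\[|\widehat X-X|^2\ge c\lambda\min\{d,H^2/L\}\]
with probability $1-o(1)$.
\end{theorem}

To define the filter, let $\varphi_t$ be the density of $\mathcal N(0,t)$ and set
\[k_y(v):=\varphi_t(v)\bigl(1+y\psi(v)\bigr),\qquad\psi(v):=\frac{\sin(2av/t)}{2a},\qquad|y|\le a.\]
One samples from $k_y$ by drawing $v\sim\varphi_t$ and flipping its sign with probability $(1-y\psi(v))/2$. Given a current estimate $x$ in the box $Y+[-a,a]^d$, a \emph{round at level $t$} draws independent $v_i\sim k_{Y_i-x_i}$ and replaces $x$ by the projection of $\D_t(x+v)$ onto the box.

\begin{proof}
\textit{Step 1: One round produces nearly white noise.} Let $t\ge4a^2$ and $\vartheta:=X-x$, which may depend on $\xi$ in any way. Given $(X,\xi,x)$, the vector $n:=x+v-X$ has independent coordinates with densities $k_{\xi_i+\vartheta_i}(\,\cdot+\vartheta_i)$. Denote its law by $P_{\xi,\vartheta}$. The density of $P_{\xi,0}$ is affine in each $\xi_i$, so \eqref{e:pixel} gives
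\begin{equation}\label{e:exact}
\E(P_{\xi,0}\mid X)=\mathcal N(0,tI).
\end{equation}
We claim that, for an absolute constant $C_0\ge1$,
\begin{equation}\label{e:chi}
1+\chi^2(P_{\xi,\vartheta}\,\|\,P_{\xi,0})\le\exp\bigl(C_0^2a^2|\vartheta|^2/(2t^2)\bigr).
\end{equation}
By scaling, let $t=1$, and consider one coordinate. For $s$ between $0$ and $\vartheta_i$, we have $|s|\le2a\le1$ and $|\xi_i+s|\le a$. With $v=n+s$ and $y=\xi_i+s$,
\[\partial_s\,k_{\xi_i+s}(n+s)=\varphi_1(v)\bigl(\psi(v)-v+y\psi'(v)-yv\psi(v)\bigr).\]
Since $|\psi(v)-v|\le a|v|^3$, $|\psi'|\le1$ and $|\psi(v)|\le|v|$, this is at most $Ca(1+|v|^3)\varphi_1(v)$ in absolute value. As $k_{\xi_i}\ge\varphi_1/2$, its norm in $L^2(dn/k_{\xi_i}(n))$ is at most $Ca$. By Minkowski's inequality, the coordinate has $\chi^2$-divergence at most $Ca^2\vartheta_i^2$. Taking products proves \eqref{e:chi}.

\textit{Step 2: Iteration.} Let $\rho_*:=3C_0aH/\sqrt L$, $\rho_0:=a\sqrt d$ and $\rho_{j+1}:=\sqrt{\rho_*\rho_j}$. Start from $x=Y$, so that $|X-x|\le\rho_0$. As long as $\rho_j>2\rho_*$, perform a round at level $t:=C_0a\rho_j/\sqrt L$. These levels satisfy $\delta^2\le4a^2\le t\le\sigma^2/L$ for large $d$. Since $(\rho_0/\rho_*)^2\le d/H$, there are at most $\log(d/H)$ rounds, and hence at most $N$ evaluations.

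Let $\mathscr F'$ be the union of the set $\mathscr F$ of Theorem~\ref{t:white} and the set where $\bigl||n|^2/(td)-1\bigr|>C\sqrt{L/d}$. The event $\{(X,\sqrt t\,G)\in\mathscr F'\}$ is negligible. For $|\vartheta|\le\rho_j$, the right-hand side of \eqref{e:chi} is at most $\e^{L/2}$. The inequalities of Cauchy--Schwarz and Jensen, together with \eqref{e:exact}, yield
\[\PP\bigl(|\vartheta|\le\rho_j,\ (X,n)\in\mathscr F'\bigr)\le\e^{L/4}\,\PP\bigl((X,\sqrt t\,G)\in\mathscr F'\bigr)^{1/2}\le\eta^{1/5}.\]
If $(X,n)\notin\mathscr F'$, then $|\D_t(X+n)-X|^2\le3Ht=\rho_{j+1}^2$ with conditional probability at least $1-4\kappa$. The box contains $X$, so projecting onto it does not increase the error. The final error is therefore at most $\min\{\rho_0,2\rho_*\}$, except with probability $(\eta^{1/5}+4\kappa)\log(d/H)\to0$.

\textit{Step 3: The hard instance.} Let $k:=\lfloor\min\{d,c_0H^2/L\}\rfloor$ for a small constant $c_0$, so that $k\ge H$ for large $d$. The first $k$ coordinates of a codeword $X$ are independent and equal $0,a,-a$ with probabilities $\frac12,\frac14,\frac14$. For $i\le k$, let $Y_i=X_i$ if $X_i\ne0$, and let $Y_i=\pm a$ with an independent fair sign otherwise. All other coordinates of $X$ and $Y$ vanish. This noise is pixelwise, and given $Y$ the indicators $\one_{\{X_i\ne0\}}$, $i\le k$, are independent fair bits.

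We apply Lemma~\ref{l:hide} with $\beta:=\eta^2$ and without labels. With $s:=10ka^2/H\ge a^2$, declare $x$ exposed at $z$ if $x\in V_z$ and
\[T(x,z):=\sum_{i\le k}\bigl(\tfrac12-\one_{\{x_i\ne0\}}\bigr)\cos(z_i/\sqrt s)\ge H/400.\]
To verify \eqref{e:hide}, write $Z=X+\sqrt\tau\,G$ and condition on $\tau$. If $\tau\le s$, the summands of $T(X,Z)$ are independent, and
\[\E(T(X,Z)\mid\tau)=\tfrac k4\,\e^{-\tau/(2s)}\bigl(1-\cos(a/\sqrt s)\bigr)\ge H/200.\]
By Hoeffding's inequality, $T(X,Z)<H/400$ has probability at most $\e^{-cH^2/k}\le\eta^3$, provided that $c_0$ is small. If $\tau>s$, the density of $(X,Z)$ with respect to the law of the independent pair $(X,\sqrt\tau\,G)$ has second moment at most $\e^{ka^2/\tau}\le\e^{H/10}$. For the independent pair, the event $X\in V_{\sqrt\tau G}$ has probability at most $\e^{-(1-o(1))H}$. Cauchy--Schwarz gives $\PP(X\in V_Z\mid\tau)\le\e^{-H/3}$. Hence \eqref{e:hide} holds.

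\textit{Step 4: Conclusion.} Given $(Y,\omega)$, each $T(X,z_l)$ is a sum of $k$ independent centred terms in $[-\frac12,\frac12]$. So $X$ is exposed at some $z_l$ with probability at most $N\eta^3\to0$. If $|\widetilde X-X|^2\le ka^2/32$, rounding $\widetilde X$ recovers all but $k/8$ of the $k$ fair bits. This has probability at most $\e^{-k/4}$. Lemma~\ref{l:hide} completes the proof.
\end{proof}

\begin{remark}[Choice of the auxiliary noise]
For pixelwise noise, isotropic training need not be optimal. Suppose that $X$ and $Y$ lie in $[-a,a]^d$, as they do in Step~3. Consider the scheme with target $S(x,z)=x/r$ that rounds each coordinate independently and without bias to $\pm a$, a randomisation familiar from \cite{AG}. By \eqref{e:pixel}, rounding $Y$ produces a vector $Z$ that has exactly the training law given $X$. The mean squared error of $r\widehat f(Z)$ thus exceeds the Bayes risk by at most $r^2\eta$. Comparison with $\pi_\M(Z)$ shows that it is $O(H\lambda)$.
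\end{remark}

\appendix
\section{Technical tools}
We first list some standard facts. Part (a) is Gaussian concentration \cite{Ledoux}, and (b) combines Anderson's inequality with the Chernoff bound. Part (c) follows from the Neyman--Pearson lemma, see \cite{Cohen,Salman}, and (d) is the maximal inequality for the stochastic exponential.

\begin{lemma}\label{l:gauss}
\begin{enumerate}
\item[(a)] If $F$ is $1$-Lipschitz and $F(G)$ has median $M$, then $\PP(\pm(F(G)-M)\ge x)\le\e^{-x^2/2}$ for $x\ge0$.
\item[(b)] $\PP(|G-v|^2\le sd)\le(s\e^{1-s})^{d/2}$ for all $v\in\rr^d$ and $s\in(0,1)$.
\item[(c)] If $0<\gamma(B)<1$, then $v\mapsto\Phi^{-1}(\PP(v+G\in B))$ is $1$-Lipschitz.
\item[(d)] Let $\Lambda$ be a continuous local martingale with $\Lambda_0=0$, and let $p,u>0$. With probability at least $1-\e^{-u}$, we have $\Lambda_s\le\frac p2\langle\Lambda\rangle_s+u/p$ for all $s$.
\end{enumerate}
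\end{lemma}

For the last lemma, fix a denoising scheme, a number $\beta>0$ and $m:=\lfloor\e^H\rfloor$. Let $X$ be a random codeword with a label $\mathsf A$. Let $Y$ be generated from $(X,\mathsf A)$ and independent noise, and let $Z$ have conditional density $q(X,\cdot)$ given $(X,\mathsf A)$. Set
\[\bar q(z):=\E q(X,z),\qquad\ell(x,z):=q(x,z)/\bar q(z),\qquad V_z:=\{x:\ell(x,z)>m\beta^2\},\]
with $\ell:=0$ where $\bar q\in\{0,\infty\}$. Then $\PP(X\in V_z)\le1/(m\beta^2)$ for every $z$.

\begin{lemma}\label{l:hide}
Suppose that certain pairs $(x,\mathsf a)$ with $x\in V_z$ are declared exposed at $z$, in a jointly measurable way, and that
\begin{equation}\label{e:hide}
\PP\bigl(X\in V_Z,\ (X,\mathsf A)\text{ is not exposed at }Z\bigr)\le\beta.
\end{equation}
For every filter, there are a random element $\omega$, independent of $(X,\mathsf A)$ and the noise, and functions $z_1,\dots,z_N,\widetilde X$ of $(Y,\omega)$ with the following property. For each $v\ge0$, there is an instance in which $\alpha$ is the empirical law of $m$ labelled codewords and, when $Y$ is generated from a uniformly chosen one of them, the squared error of the filter exceeds $v$ with probability at least
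\[\PP\bigl(|\widetilde X-X|^2>v,\ (X,\mathsf A)\text{ is exposed at no }z_k\bigr)-\frac Nm-\frac{8\beta}\eta.\]
The codebook can be chosen outside any given null set.
\end{lemma}

\begin{proof}
\textit{Step 1:} Let $(X_i,\mathsf A_i)$, $i\le m$, be independent copies of $(X,\mathsf A)$, and let $\alpha$ be the empirical law of the $X_i$. Its support is finite and hence polar. For a function $F(x,z)$ with $|F|\le1$, define
\begin{align*}
T_F(z)&:=\frac1m\sum_i(\ell F)(X_i,z),\\
\widehat T_F(z)&:=\frac1m\sum_{i\text{ exposed at }z}(\ell F)(X_i,z)+\E\bigl((\ell F)(X,z)\one_{\{X\notin V_z\}}\bigr).
\end{align*}
Almost surely, the training observation under $\alpha$ has density $\bar q\,T_1$, and $f_\alpha=T_S/T_1$. Set $\widehat f:=\widehat T_S/\widehat T_1$, with $0/0:=0$. Since $|\widehat f|,|f_\alpha|\le1$,
\[T_1|\widehat f-f_\alpha|^2\le2|T_1\widehat f-T_S|\le2|T_1-\widehat T_1|+2|T_S-\widehat T_S|.\]
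The part of $T_F$ that comes from codewords outside $V_z$ has variance at most $\E(\ell^2\one_{\{X\notin V_z\}})/m\le\beta^2$. Therefore,
\[\E|T_F-\widehat T_F|(z)\le\beta+\E\bigl(\ell(X,z)\one_{\{X\in V_z,\text{ not exposed at }z\}}\bigr).\]
By \eqref{e:hide}, the integral of the right-hand side against $\bar q$ is at most $2\beta$. So the excess loss has mean at most $8\beta$, and it exceeds $\eta$ with probability at most $8\beta/\eta$.

\textit{Step 2:} By symmetry, we may compute the error probability, averaged over the codebook, with the signal $(X,\mathsf A)=(X_1,\mathsf A_1)$. Let $\omega$ consist of the other labelled codewords, the indices of the $N$ samples and the internal randomness of the filter. Run the filter with the summand $i=1$ omitted from $\widehat T_1$ and $\widehat T_S$, and with samples of index $1$ replaced by $0$. The queries $z_1,\dots,z_N$ and the output $\widetilde X$ of this run are functions of $(Y,\omega)$.

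By induction over the queries, this run coincides with the true one unless the first codeword is exposed at some $z_k$ or some sample has index $1$. The latter has probability at most $N/m$. It remains to discard the codebooks that violate \eqref{e:loss} and to choose among the others one whose error probability is at least the average.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AG} S.~Agrawal and N.~Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. \emph{COLT}, 2012.
\bibitem{BBH} M.~Brennan, G.~Bresler and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem{CCCLWZ} F.~Chen, S.~Chen, S.~Chewi, J.~Lu, L.~Wang and M.~S.~Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
\bibitem{CKST} S.~Christensen, J.~Kallsen, C.~Strauch and L.~Trottner. Projection-based filtering in high dimensions via score-based diffusions. arXiv:2510.23197, 2025.
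\bibitem{CKST2} S.~Christensen, J.~Kallsen, C.~Strauch and L.~Trottner. Beyond fixed horizons: a theoretical framework for adaptive denoising diffusions. arXiv:2501.19373, 2025.
\bibitem{Cohen} J.~Cohen, E.~Rosenfeld and Z.~Kolter. Certified adversarial robustness via randomized smoothing. \emph{ICML}, 2019.
\bibitem{Duncan} T.~E.~Duncan. On the calculation of mutual information. \emph{SIAM J. Appl. Math.} 19, 1970.
\bibitem{Eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176, 2020.
\bibitem{EL} R.~Eldan and J.~R.~Lee. Regularization under diffusion and anticoncentration of the information content. \emph{Duke Math. J.} 167, 2018.
\bibitem{Follmer} H.~F\"ollmer. Time reversal on Wiener space. In \emph{Lecture Notes in Math.} 1158, Springer, 1986.
\bibitem{FMZ} M.~Frey, J.~H.~Manton and J.~Zhu. Universal denoising without channel knowledge. arXiv:2607.28948, 2026.
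\bibitem{GJPPX} S.~Gupta, A.~Jalal, A.~Parulekar, E.~Price and Z.~Xun. Diffusion posterior sampling is computationally intractable. \emph{ICML}, 2024.
\bibitem{HV} T.~S.~Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{KPCS} Z.~Kadkhodaie, A.-A.~Pooladian, S.~Chewi and E.~Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639, 2026.
\bibitem{Ledoux} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. Amer. Math. Soc., 2001.
\bibitem{Lehec} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49, 2013.
\bibitem{Liang} T.~Liang. Distributional shrinkage I: universal denoiser beyond Tweedie's formula. arXiv:2511.09500, 2025.
\bibitem{LBP} M.~Lou, G.~Bresler and A.~Pananjady. Computationally efficient reductions between some statistical models. Preprint, 2024.
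\bibitem{LCZY} W.~Luo, N.~K.~Chada, S.~Zhang and L.~Yu. Robustness of diffusion models under distribution shift. arXiv:2609.27546, 2026.
\bibitem{Meng} C.~Meng et al. SDEdit: guided image synthesis and editing with stochastic differential equations. \emph{ICLR}, 2022.
\bibitem{Nie} W.~Nie, B.~Guo, Y.~Huang, C.~Xiao, A.~Vahdat and A.~Anandkumar. Diffusion models for adversarial purification. \emph{ICML}, 2022.
\bibitem{Salman} H.~Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. \emph{NeurIPS}, 2019.
\bibitem{Shen} Z.~Shen. A statistical theory for blind denoising: minimax estimation of the noise level from a single sample. arXiv:2609.33008, 2026.
\bibitem{XP} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\bibitem{YB} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1999.
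\end{thebibliography}
\end{document}
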